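# Global Behaviors of Kuramoto Networks with Antagonistic Interactions: Sharp Connectivity Thresholds for Random Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrete-time Kuramoto model in which an antagonistic neighbor reports the opposite of its phase. On a connected network, initial phases in $(-\pi/2,\pi/2)$ are known to reach consensus in absolute values, whatever the signs of the links. We ask how much connectivity makes this true for almost every initial state, on a fixed undirected graph with $n$ nodes and with a small stepsize. The complete graph works for all signs, but a counterexample shows that three missing links per node can destroy the property, for every even $n\ge8$. We then make each link antagonistic independently with a fixed probability $q\in(0,1)$, and prove the following with probability tending to one. For $q<1/2$, minimum degree $n-o(n)$ suffices. For $q\ge1/2$, the sharp minimum degree threshold is $n-(4+o(1))\sqrt{q(1-q)n}$. For $q=1/2$ and $d$-regular graphs with $d\gg\log n$ and nontrivial eigenvalues $O(\sqrt d)$, it suffices that a cut parameter be at most $(2-\varepsilon)\sqrt d$, and the constant $2$ is optimal. Finally, for every $q$, an Erdős–Rényi graph has the property if it is connected.

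## 1 Introduction

A basic question about identical Kuramoto oscillators is which graphs make them synchronize from almost every initial state. Taylor (2012) showed that a large minimum degree excludes other stable states, and his bound was improved by Ling et al. (2019) and Kassabov et al. (2021), among others. The critical ratio of minimum degree to network size is now known to be $0.6929\ldots$ (O'Keeffe, 2026; Huang, 2026). Good expanders also synchronize (Abdalla et al., 2022), and so does a random graph once it is connected (Jain et al., 2025). All these results concern cooperative networks.

Antagonism can enter in two ways. A repulsive link replaces $\sin(\theta_i-\theta_j)$ by its negative. For that model, McRae (2025) found the synchronization threshold of randomly signed Erdős–Rényi graphs in which attractive links are the majority. The other way follows Altafini (2013): a node receives the opposite of its neighbor's state, so the coupling becomes $\sin(\theta_i+\theta_j)$. Meng et al. (2016) used this model to illustrate their theory of switching signed networks. For initial phases in $(-\pi/2,\pi/2)$, they obtained consensus in absolute values from connectivity alone, with no condition on the signs.

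We ask what remains of this independence from the signs on the whole circle. To our knowledge the question has not been studied. The lifting of Hendrickx (2014) does not reduce it to the cooperative case, because the lifted states form a set of measure zero.

The answer differs greatly from the cooperative one. For arbitrary signs, no degree ratio below one is sufficient. For random signs, the number of links that each node can afford to miss falls to order $\sqrt n$ when half of the links are antagonistic, and we find the exact constant. Even nearly optimal expanders can fail. Nevertheless, random graphs still need nothing beyond connectivity, even when most links are antagonistic. The results on random signs follow from one deterministic criterion, which is proved by contradiction.

## 2 Problem Formulation and Main Results

We write $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^{\rm T}$, and $\langle X,Y\rangle=\operatorname{tr}(X^{\rm T}Y)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Asymptotic statements refer to $n\to\infty$, and "w.h.p." means with probability tending to one.

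### 2.1 Interaction Graph

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph on $n$ nodes, with adjacency matrix $A$, degrees $d_i$, minimum degree $\delta$ and maximum degree $\Delta$. Each link has a sign $R_{ij}=R_{ji}\in\{1,-1\}$, where $-1$ means antagonistic. Put $B=[A_{ij}R_{ij}]$. In a *$q$-random signing*, each link is antagonistic independently with probability $q$. Throughout, $q\in(0,1)$ is fixed.

Given a reference degree $d\le n$, define
$$
E=A-\frac dnJ,\qquad \beta=\frac1n\max_{x\in\{\pm1\}^n}x^{\rm T}Ex\le\|E\|.
$$
If $\mathcal G$ is $d$-regular, then $\|E\|$ is the largest modulus of a nontrivial eigenvalue of $A$. In that case $n\beta/4$ is the largest amount by which a cut $(\mathcal S,\mathcal S^c)$ falls short of $\frac dn|\mathcal S||\mathcal S^c|$ links.

### 2.2 Node Dynamics

The phases $\theta_i\in\mathbb R/2\pi\mathbb Z$ evolve by
$$
\theta_i(k+1)=\theta_i(k)-\mu\sum_jA_{ij}\sin\big(\theta_i(k)-R_{ij}\theta_j(k)\big).\tag{1}
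$$
The following assumption is in force throughout.

**Assumption 2.1.** The graph and the signs do not vary in time, and $0<\mu<1/(2\Delta)$.

System (1) is gradient descent on
$$
U(\theta)=\sum_{\{i,j\}\in\mathcal E}\big(1-\cos(\theta_i-R_{ij}\theta_j)\big).
$$
The Hessian $H$ of $U$ satisfies $\|H\|\le2\Delta$, and $U$ is invariant under $\theta\mapsto\theta+\pi\mathbf 1$.

**Definition 2.1.** (i) A state is a *modulus consensus* if $|\theta_1|=\dots=|\theta_n|$, with phases taken in $(-\pi,\pi]$.

(ii) The network *synchronizes almost globally* if the trajectory from almost every initial state converges to $0$ or to $\pi\mathbf 1$. Both limits are modulus consensus states.

(iii) A *stable disagreement* is an equilibrium with $H\succ0$ that is not a modulus consensus.

A stable disagreement is exponentially stable, so it attracts an open set of initial states.

### 2.3 Main Results

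We begin with arbitrary signs.

**Theorem 2.1.** *Let $\mathcal G$ be a connected complete multipartite graph, for instance any graph with $n\ge3$ and $\delta\ge n-2$. For every signing, every local minimum of $U$ is a modulus consensus. If $\mathcal G$ is complete, almost every trajectory converges to a modulus consensus.*

The cooperative theory suggests that a degree ratio close to one should be enough. This is false.

**Counterexample.** Let $n=2m+2$ with $m\ge3$. Divide the nodes into two sets $\mathcal V_1,\mathcal V_2$ of size $m$ and two further nodes, called hubs. From the complete graph, delete a connected $3$-regular bipartite graph between $\mathcal V_1$ and $\mathcal V_2$, so that $\delta=n-4$. Make the links inside $\mathcal V_1$ and inside $\mathcal V_2$ antagonistic, and all others cooperative. The state with phase $\pi/6$ on $\mathcal V_1$, $5\pi/6$ on $\mathcal V_2$ and $\pi/2$ on the hubs is a stable disagreement.

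We do not settle whether $\delta\ge n-3$ is enough in Theorem 2.1 for large $n$. For random signs, the threshold is as follows.

**Theorem 2.2.** *Fix $\varepsilon>0$, and give a deterministic sequence of graphs $q$-random signings.*

*(i) If $q<1/2$ and $\delta=n-o(n)$, the network synchronizes almost globally w.h.p.*

*(ii) If $q\ge1/2$, the same holds whenever*
$$
\delta\ge n-\big(4\sqrt{q(1-q)}-\varepsilon\big)\sqrt n .
$$

*(iii) If $q\ge1/2$, there are graphs, one for each large $n$, with $\delta\ge n-\big(4\sqrt{q(1-q)}+\varepsilon\big)\sqrt n$ that have a stable disagreement w.h.p.*

The next result covers sparser graphs.

**Theorem 2.3.** *Fix $\varepsilon\in(0,1)$. Give $q$-random signings to a deterministic sequence of graphs whose degrees all lie between two positive constant multiples of $d$, where $\log n\le d\le n$.*

*(i) If $q<1/2$ and $\|E\|=o(d)$, the network synchronizes almost globally w.h.p.*

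*(ii) If $q=1/2$, the same holds whenever $\|E\|=O(\sqrt d)$ and $\beta\le(2-\varepsilon)\sqrt d$.*

*(iii) Let $q=1/2$. For any integers $d\to\infty$ and $1\le m=o(d)$, there are $d$-regular graphs on $(1+o(1))2^{m-1}d$ nodes with $\beta\le\|E\|\le(2+\varepsilon)\sqrt d$ that have a stable disagreement w.h.p.*

**Remark 2.1.** A cooperative $d$-regular network synchronizes when $\|E\|\le0.0816\,d$ (Abdalla et al., 2022). With unbiased signs, the critical size of $\beta$ is instead $2\sqrt d$, which is asymptotically the Ramanujan bound.

Random graphs lie on the favorable side of this bound.

**Theorem 2.4.** *Let $q\in(0,1)$, and let $p=p(n)$ be arbitrary. W.h.p., the Erdős–Rényi graph $\mathcal G(n,p)$ with a $q$-random signing either is disconnected or synchronizes almost globally.*

Thus the connectivity threshold, known for $q=0$ (Abdalla et al., 2022; Jain et al., 2025), remains the synchronization threshold for every fixed $q<1$.

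## 3 Proofs

We first state two lemmas. We then treat arbitrary signs, prove the second lemma, and apply it to random signs.

Put $c_i=\cos\theta_i$, $s_i=\sin\theta_i$, $z_i=(c_i,s_i)$, $C=\operatorname{diag}(c)$, $S=\operatorname{diag}(s)$ and $F_i=((Ac)_i,(Bs)_i)$. An equilibrium with $H\succeq0$ is called a *second-order point*.

**Lemma 3.1.** *Almost every trajectory of (1) converges to a second-order point. At any equilibrium, with $\lambda_i=H_{ii}$ and $\Lambda=\operatorname{diag}(\lambda)$,*
$$
Ac=\Lambda c,\qquad Bs=\Lambda s,\qquad H=\Lambda-SAS-CBC.\tag{2}
$$
*At a second-order point, $\lambda_i=\|F_i\|$, and every nonzero $y\in\mathbb R^2$ satisfies*
$$
\Big\|z_i-\frac y{\|y\|}\Big\|\le\frac{2\|F_i-y\|}{\|y\|}.\tag{3}
$$

*Proof:* We use two known facts about gradient descent with $\mu\sup\|H\|<1$. For an analytic cost, a trajectory with an accumulation point converges to a critical point (Absil et al., 2005). This local result applies on the torus, where accumulation points always exist. Also, the initial states that converge to critical points with $H\not\succeq0$ form a null set (Lee et al., 2019). The first claim follows.

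We have $U=|\mathcal E|-\frac12(c^{\rm T}Ac+s^{\rm T}Bs)$. Hence $\partial_iU=s_i(Ac)_i-c_i(Bs)_i$, $H_{ii}=F_i\cdot z_i$, and $H_{ij}=-A_{ij}s_is_j-B_{ij}c_ic_j$ for $i\ne j$. This gives (2), and in particular $F_i=\lambda_iz_i$. If $H\succeq0$, then $\lambda_i\ge0$, so $\lambda_i=\|F_i\|$ and
$$
\big\|\,\|y\|z_i-y\big\|\le\big|\,\|y\|-\lambda_i\big|+\|F_i-y\|\le2\|F_i-y\|.\qquad\blacksquare
$$

**Lemma 3.2.** *Fix $\rho\in(-1,1)$ and $\kappa,\gamma>0$. Consider a sequence of signed graphs, with numbers $d\le n$ and $\ell$ such that $\ell\to\infty$ and $\ell=o(d)$. Put $W=B-\rho\frac dnJ$, and suppose the following.*

*(C1) $\|E\|\le\ell$ and $\|W\|\le\ell$.*

*(C2) No node is isolated, and any two nodes of degree below $\kappa d$ are at distance at least three.*

*(C3) If $\rho\le0$, there is $X\succeq0$ with $\|X\|=O(1)$, $\sum_i(X_{ii}-1)^2=o(n)$ and $\langle W,X\rangle\ge n(\beta+\gamma\ell)$.*

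*(C4) If $\rho<0$, then $\|(A-B)x-t\mathbf 1\|_1\ge\gamma n\ell$ for all $x\in\{\pm1\}^n$ and $t\in\mathbb R$.*

*Then, for large $n$, the only second-order points are $0$ and $\pi\mathbf 1$. Consequently, the network synchronizes almost globally.*

### 3.1 Proof of Theorem 2.1 and of the Counterexample

First, an equilibrium with $c\ge0$ on a connected graph is a modulus consensus. This is the static form of the maximum-modulus argument of Meng et al. (2016). Choose $i$ with $|\theta_i|$ maximal, and assume by symmetry that $\theta_i\ge0$. For each neighbor $j$, the angle $\theta_i-R_{ij}\theta_j$ lies in $[0,2\theta_i]\subseteq[0,\pi]$. The sines of these angles sum to zero, so each angle is $0$ or $\pi$. In both cases $|\theta_j|=|\theta_i|$, and connectivity spreads the equality to all nodes.

Now let $\theta$ be a local minimum. We claim that every $\lambda_i$ is positive. Otherwise some $F_i=0$, and $U$ does not change when only $\theta_i$ moves. The nearby states obtained in this way are then local minima too. But for a neighbor $j$, the derivative $\partial_jU$ at these states is a constant plus $\sin(\theta_j-R_{ij}\theta_i)$, which cannot vanish on an interval.

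After a shift by $\pi\mathbf 1$, assume $\sum_jc_j\ge0$. All nodes $i$ in a part $\mathcal P$ of the multipartite graph have the same value
$$
\lambda_ic_i=\sum_jc_j-\sum_{j\in\mathcal P}c_j.
$$
If this value were negative, all $c_j$ with $j\in\mathcal P$ would be negative, and the right side would be positive. Hence $c\ge0$, and $\theta$ is a modulus consensus.

On the complete graph, every second-order point satisfies $(\lambda_i+1)c_i=\sum_jc_j$. So $c\ge0$ up to the shift, and Lemma 3.1 finishes the proof of the theorem.

In the counterexample, $\partial_iU$ at a node of $\mathcal V_1$ equals
$$
(m-1)\sin\tfrac\pi3-(m-3)\sin\tfrac{2\pi}3-2\sin\tfrac\pi3=0.
$$
On $\mathcal V_2$ all three terms change sign, and at a hub the two groups cancel. So the state is an equilibrium.

Let $M$ be the adjacency matrix of the deleted graph. The block of $H$ on $\mathcal V_1\cup\mathcal V_2$ is $\frac12(3I-M+J)$. The hubs have diagonal entries $m+1$, mutual entry $-1$, and entry $-\frac12$ with every other node. For a vector with components $w$ on $\mathcal V_1\cup\mathcal V_2$ and $y_1,y_2$ on the hubs, the Hessian form is therefore
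$$
\tfrac12w^{\rm T}(3I-M)w+\tfrac12\big(\mathbf 1^{\rm T}w-y_1-y_2\big)^2+(m-1)(y_1^2+y_2^2)+\tfrac32(y_1-y_2)^2 .
$$
Since $3I-M$ is the Laplacian of a connected graph, this form is positive definite. $\blacksquare$

### 3.2 Proof of Lemma 3.2: Large Mean Field

Suppose that infinitely many of the graphs have a second-order point $\theta\notin\{0,\pi\mathbf 1\}$. We pass to subsequences freely. Define
$$
a=\tfrac1n\mathbf 1^{\rm T}c,\qquad b=\tfrac1n\mathbf 1^{\rm T}s,\qquad f=(a,\rho b),\qquad r=\|f\|.
$$
Since $F_i=df+((Ec)_i,(Ws)_i)$, condition (C1) gives
$$
\sum_i\|F_i-df\|^2\le n\ell^2,\qquad \|\lambda-dr\mathbf 1\|\le\ell\sqrt n.\tag{4}
$$
We may assume that $dr/\ell$ either tends to infinity or stays bounded. This subsection treats the first case.

By (3) and (4), $\sum_i\|z_i-f/r\|^2=o(n)$. Let $f/r$ converge to the unit vector $(a_0,b_0)$. Then $(a,b)\to(a_0,b_0)$, so $(a_0,\rho b_0)=r_0(a_0,b_0)$ with $r_0=\lim r$. As $\rho\ne1$, either $a_0=0$ or $b_0=0$.

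If $a_0=0$, we test the Hessian on the vector $s$, a direction also used by Ling et al. (2019). By (2),
$$
s^{\rm T}Hs=s^{\rm T}Bs-(Ss)^{\rm T}A(Ss)-(Cs)^{\rm T}B(Cs)=nd\,(\rho-1+o(1))<0,
$$
which is impossible. Thus $b_0=0$, and after a shift by $\pi\mathbf 1$ we have $a\to1$ and $r\to1$.

Put $u=\mathbf 1-c$ and $\eta=\sum_iu_i$. Then $0<\eta=o(n)$, and both $\|u\|^2$ and $\|s\|^2$ are at most $2\eta$. It follows that
$$
\|Au\|\le d\eta/\sqrt n+\ell\|u\|=o(d\sqrt\eta).\tag{5}
$$
By (4), $\|\lambda-d\mathbf 1\|=o(d\sqrt n)$. So the identity $\mathbf 1^{\rm T}\Lambda s=\mathbf 1^{\rm T}Bs$ reads $dnb=\rho\,dnb+o(d\sqrt{n\eta})$. Hence $|b|\sqrt n=o(\sqrt\eta)$, and
$$
\|Bs\|\le d|b|\sqrt n+\ell\|s\|=o(d\sqrt\eta).\tag{6}
$$

Now apply (3) with $y=(d_i,0)$. Since $\|z_i-(1,0)\|^2=2u_i$, we obtain
$$
u_i\le\frac2{d_i^2}\big((Au)_i^2+(Bs)_i^2\big).\tag{7}
$$
By (5)–(7), the nodes with $d_i\ge\kappa d$ contribute $o(\eta)$ to $\sum_i u_i$.

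For any other node, (7), the Cauchy–Schwarz inequality and $u_j^2+s_j^2=2u_j$ give $u_i\le4\sum_jA_{ij}u_j$. By (C2), the neighborhoods of these nodes are disjoint and contain only nodes of degree at least $\kappa d$. So these nodes also contribute $o(\eta)$. We conclude that $\eta=o(\eta)$, a contradiction.

### 3.3 Proof of Lemma 3.2: Small Mean Field

Now let $dr=O(\ell)$. By (4), $\|\lambda\|=O(\ell\sqrt n)$, and so $\sum_i\lambda_i=O(n\ell)$.

*Step 1: most phases lie near two antipodal points.* For any vector $w$ with bounded entries, (2) and (C1) give
$$
0\le w^{\rm T}Hw=-\frac dn\big((s^{\rm T}w)^2+\rho\,(c^{\rm T}w)^2\big)+O(n\ell).
$$
Let the $2\times2$ matrices $\frac1n\sum_iz_iz_i^{\rm T}$ converge to $\Gamma$, which has trace one. Taking $w_i=z_i\cdot y$ for a fixed $y\in\mathbb R^2$ shows that every $\xi$ in the range of $\Gamma$ satisfies $\xi_2^2+\rho\xi_1^2\le0$. The range cannot contain $(0,1)$. Hence $\Gamma=\omega\omega^{\rm T}$ for a unit vector $\omega$ with
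$$
\omega_2^2+\rho\,\omega_1^2\le0.\tag{8}
$$
For $\rho>0$ this is already a contradiction.

Let $\rho\le0$. Then $\omega_1\neq0$ by (8). Choose $x_i\in\{\pm1\}$ with $x_i(z_i\cdot\omega)\ge0$. Then
$$
\sum_i\|z_i-x_i\omega\|^2\le2\sum_i\big(1-(z_i\cdot\omega)^2\big)=o(n).\tag{9}
$$

*Step 2: the two points are $0$ and $\pi$.* If $\rho=0$, then $\omega_2=0$ by (8). If $\rho<0$, consider the identity
$$
\omega_2Ac-\omega_1Bs=\Lambda(\omega_2c-\omega_1s).
$$
By (9) and the bound on $\|\lambda\|$, the right side has $1$-norm $o(n\ell)$. By (9) and (C1), the left side is $\omega_1\omega_2(A-B)x$, plus a multiple of $\mathbf 1$, plus a vector of $1$-norm $o(n\ell)$. Condition (C4) forces $\omega_1\omega_2=0$, so again $\omega_2=0$.

Replacing $x$ by $-x$ if necessary, we now have $\|c-x\|+\|s\|=o(\sqrt n)$.

*Step 3: the Hessian has a negative direction.* We have $c^{\rm T}Ac=dna^2+c^{\rm T}Ec$, where $dna^2=O(n\ell^2/d)=o(n\ell)$. Also $\sum_i\lambda_is_i^2\le\|\lambda\|\|s\|=o(n\ell)$. Therefore
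$$
\sum_i\lambda_i=c^{\rm T}Ac+\sum_i\lambda_is_i^2=x^{\rm T}Ex+o(n\ell)\le n\beta+o(n\ell).\tag{10}
$$
Let $D=\operatorname{diag}(x)$, and take $X$ from (C3). Then
$$
0\le\langle H,DXD\rangle=\sum_i\lambda_iX_{ii}-\langle A,SDXDS\rangle-\langle B,CDXDC\rangle.
$$
The first term is at most $n\beta+o(n\ell)$, by (10), (C3) and the Cauchy–Schwarz inequality.

In the other two terms, the multiples of $J$ in $A$ and $B$ contribute $O(d)=o(n\ell)$. Moreover,
$$
\|SDXDS\|_F\le\|X\|\|s\|=o(\sqrt n),\qquad\|CDXDC-X\|_F\le2\|X\|\|c-x\|=o(\sqrt n),
$$
while $\|E\|_F,\|W\|_F\le\ell\sqrt n$. Hence
$$
0\le n\beta-\langle W,X\rangle+o(n\ell)\le-\gamma n\ell+o(n\ell).
$$
This contradiction proves Lemma 3.2. $\blacksquare$

### 3.4 Estimates for Random Matrices

In this subsection $Y$ is a symmetric $n\times n$ random matrix with zero diagonal. Its entries above the diagonal are independent, centered, and at most $2$ in absolute value. Put $V_{ij}=\mathbb EY_{ij}^2$.

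We use a bound of Latała et al. (2018, Section 4). If all row sums of $V$ are at most $v$, then for each $\varepsilon\in(0,1]$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, such that
$$
\mathbb P\big(\|Y\|\ge(2+\varepsilon)\sqrt v+t\big)\le ne^{-c_\varepsilon t^2},\qquad t\ge0.\tag{11}
$$

The next lemma supplies (C3). Its constant $2$ is familiar from semidefinite relaxations on random graphs (Montanari and Sen, 2016), and the proof is Wigner's moment method.

**Lemma 3.3.** *Suppose that $v\to\infty$, the row sums of $V$ are $O(v)$, $\|V-\frac vnJ\|=o(v)$, and $\|Y\|=O(\sqrt v)$ w.h.p. For each $\varepsilon>0$, w.h.p. there is $X\succeq0$ with $\|X\|=O(1)$, $\sum_i(X_{ii}-1)^2=o(n)$ and $\langle Y,X\rangle\ge(2-\varepsilon)n\sqrt v$.*

*Proof:* Let $\nu$ be the semicircle law on $[-2,2]$, with moments $m_k$. We claim that for each fixed $k$,
$$
\sum_i\mathbb E\big(v^{-k/2}(Y^k)_{ii}-m_k\big)^2=o(n).\tag{12}
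$$
Expand the first two moments of $(Y^k)_{ii}$ over one or two closed walks from $i$, of total length $L=k$ or $L=2k$. Group the terms by shape, that is, up to relabeling of the nodes other than $i$.

A term vanishes unless each of its edges is used at least twice. Summing along a spanning tree shows that a shape with $j$ nodes besides $i$ contributes $O(v^j)$. Here $j\le L/2$, with equality only for trees whose edges are each used exactly twice. For one walk there are $m_k$ such shapes. For two walks there are $m_k^2$: a closed walk in a tree uses each edge an even number of times, so the two walks meet only at $i$.

For such a tree $T$, allowing repeated labels changes its contribution by $O(v^{j-1})$. Divided by $v^j$, the contribution then becomes the $i$th entry of a vector $h_T$. This vector is the entrywise product of the vectors $v^{-1}Vh_{T'}$, where $T'$ runs over the subtrees at the children of the root, and $h_T=\mathbf 1$ for a single node. By induction, $h_T$ has bounded entries and $\|h_T-\mathbf 1\|=o(\sqrt n)$. Averaged over $i$, the two normalized moments therefore tend to $m_k$ and $m_k^2$. This proves (12).

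Choose a polynomial $P$ with $\int P^2\,d\nu=1$ and $\int tP(t)^2\,d\nu(t)>2-\varepsilon$. A normalized high power of $2+t$ will do. Put $X=P(Y/\sqrt v)^2$, and apply (12) and Markov's inequality to the monomials of $P(t)^2$ and $tP(t)^2$. $\blacksquare$

The last lemma supplies (C4). Let $N=(A-B)/2$ be the adjacency matrix of the antagonistic links.

**Lemma 3.4.** *Let $\mathcal S$ be a fixed set of $\lceil n/2\rceil$ nodes, and let $d\to\infty$. Suppose that the entries of $N$ above the diagonal are independent, and that $\sum_{j\notin\mathcal S}\operatorname{Var}N_{ij}\ge\kappa d$ for all $i\in\mathcal S$, with $\kappa>0$ fixed. Then there is $\alpha>0$ such that, w.h.p., $\|Nx-t\mathbf 1\|_1\ge\alpha n\sqrt d/4$ for all $x\in\{\pm1\}^n$ and $t\in\mathbb R$.*

*Proof:* If the inequality fails, at least $n/4$ coordinates $(Nx)_i$ with $i\in\mathcal S$ lie within $\alpha\sqrt d$ of $t$. They then lie within $2\alpha\sqrt d$ of some integer in $[-n,n]$.

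Fix $x$, the integer and the set of coordinates, and condition on the entries of $N$ inside $\mathcal S$. The coordinates become independent. By the Berry–Esseen theorem, each falls in the given interval with probability at most $K(\alpha+d^{-1/2})$, where $K$ depends only on $\kappa$. For small $\alpha$, the failure probability is thus at most
$$
4^n(2n+1)\big(K\alpha+Kd^{-1/2}\big)^{n/4}\to0.\qquad\blacksquare
$$

From now on, $\rho=1-2q$ and $\tau=\sqrt{1-\rho^2}=2\sqrt{q(1-q)}$. It is enough to verify (C1)–(C4), with deterministic bounds, on events of probability tending to one. Indeed, failing outcomes in infinitely many of these events would form a sequence contradicting Lemma 3.2.

For the negative results, take $x\in\{\pm1\}^n$ with $x\ne\pm\mathbf 1$. The state $c=x$, $s=0$ is an equilibrium, and by (2) it is a stable disagreement if
$$
\operatorname{diag}\big(x_i(Ax)_i\big)-B\succ0.\tag{13}
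$$

### 3.5 Proof of Theorem 2.3

Put $Y=B-\rho A$, so that $W=\rho E+Y$ and $V=\tau^2A$. Since $d\ge\log n$, (11) gives $\|Y\|=O(\sqrt d)$ w.h.p. Condition (C2) holds by the assumption on the degrees.

In part (i), $\rho>0$ and (C1) holds with $\ell=\|E\|+O(\sqrt d)=o(d)$. In part (ii), $\rho=0$ and $W=Y$. We take $\ell$ to be a large constant times $\sqrt d$, and Lemma 3.3 with $v=d$ and $\varepsilon/2$ gives (C3). Lemma 3.2 proves both parts.

For part (iii) we use a random abelian lift, in the spirit of Agarwal et al. (2019). Choose an integer $h=(2+\varepsilon/2)\sqrt d+O(1)$ such that $n_0=(d+h)/2+1$ is an even integer. Let $M$ be the adjacency matrix of an $h$-regular graph on $n_0$ nodes. The node set of our graph is $\{1,\dots,n_0\}\times\mathbb Z_2^m$.

For each pair $\{i,j\}$, choose a uniform $g\in\mathbb Z_2^m$ with first coordinate $0$. If $M_{ij}=0$, also choose a uniform $g$ with first coordinate $1$. All choices are independent. For each chosen $g$, join $(i,w)$ to $(j,w+g)$ for all $w$. The resulting graph is simple and regular of degree $2(n_0-1)-h=d$.

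Its adjacency matrix decomposes into one $n_0\times n_0$ block for each character $\chi$ of $\mathbb Z_2^m$. The $(i,j)$ entry of that block is the sum of $\chi(g)$ over the elements chosen for $\{i,j\}$.

- The trivial character gives $2(J-I)-M$. Its eigenvalues other than $d$ have modulus at most $h+2$.
- The character $(-1)^{w_1}$ gives $M$, which has norm $h$.
- Every other character gives a matrix with independent centered entries and row variance sums $d$.

Since $\log n=o(d)$, (11) and a union bound show that w.h.p. all blocks of the third kind have norm at most $(2+\varepsilon)\sqrt d$. Fix such a graph. It satisfies $\|E\|\le(2+\varepsilon)\sqrt d$.

The vector $x_{(i,w)}=(-1)^{w_1}$ satisfies $Ax=hx$. For a $\frac12$-random signing, (11) gives $\|B\|\le(2+\varepsilon/4)\sqrt d<h$ w.h.p. Hence (13) holds. $\blacksquare$

### 3.6 Proof of Theorem 2.2

Take $d=n$. Each row of $E=A-J$ has at most $n-\delta$ nonzero entries, all equal to $-1$. Hence
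$$
\beta\le\|E\|\le n-\delta,\qquad\|E\|_F^2\le n(n-\delta).
$$
Part (i) now follows from Theorem 2.3(i).

Let $q\ge1/2$, so that $\rho\le0$. Put $Y=B-\rho A$ and $v=\tau^2n$. By (11), $\|Y\|\le(2\tau+o(1))\sqrt n$ w.h.p.

In part (ii), $n-\delta\le(2\tau-\varepsilon)\sqrt n$. Conditions (C1) and (C2) hold with $\ell$ a large constant times $\sqrt n$. Lemma 3.3 gives $X$ with $\langle Y,X\rangle\ge(2\tau-\varepsilon/2)n^{3/2}$. Since $W=Y+\rho E$ and
$$
|\langle E,X\rangle|\le\|E\|_F\|X\|_F=O(n^{5/4}),
$$
condition (C3) follows. Lemma 3.4 gives (C4), because each node has $(\frac12-o(1))n$ neighbors outside $\mathcal S$. Lemma 3.2 proves part (ii).

For part (iii), choose $x\in\{\pm1\}^n$ with $|\mathbf 1^{\rm T}x|\le1$, and put $h=(2\tau+\varepsilon/2)\sqrt n$. From the complete graph, delete each link with $x_i\ne x_j$ independently with probability $2h/n$. The adjacency matrix $M$ of the deleted links has mean $\frac hn(J-xx^{\rm T})$. By Chernoff's bound and (11), w.h.p. all row sums of $M$ are $h+o(\sqrt n)$ and $\|M-\mathbb EM\|=O(n^{1/4})$. Fix such an outcome.

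The remaining graph has the required minimum degree, and $x_i(Ax)_i=h+o(\sqrt n)$ uniformly in $i$. Moreover,
$$
A=\Big(1-\frac hn\Big)J+\frac hnxx^{\rm T}-I-(M-\mathbb EM)\succeq-O(n^{1/4})I.
$$
As $\rho\le0$, we get $B=\rho A+Y\preceq(2\tau+o(1))\sqrt n\,I$ w.h.p. Hence (13) holds. $\blacksquare$

### 3.7 Proof of Theorem 2.4

Put $d=np$. If $d<0.9\log n$, the graph has isolated nodes w.h.p., so assume $d\ge0.9\log n$. Put $Y=B-\mathbb EB$. Then
$$
E=A-\mathbb EA-pI,\qquad W=Y-\rho pI.
$$
By (11), condition (C1) holds w.h.p. with $\ell$ a large constant times $\sqrt d$.

By Chernoff's bound, a binomial variable with parameters $n-3$ and $p$ is below $d/100$ with probability at most $e^{-0.9d}$, for large $n$. So the expected number of paths of length one or two whose ends both have degree below $d/100$ is at most $n(d+d^2)e^{-1.8d}=o(1)$. Thus, w.h.p., (C2) holds with $\kappa=1/100$ if the graph is connected.

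Now let $\rho\le0$. The variance matrix of $Y$ is $\frac vn(J-I)$, where $v=d(1-\rho^2p)$. Note that $\tau^2d\le v\le d$ and $v\ge d(1-p)$. Lemma 3.3 gives $X$ with
$$
\langle W,X\rangle\ge\langle Y,X\rangle\ge\tfrac{15}8n\sqrt v.
$$
For fixed $x\in\{\pm1\}^n$, we have $x^{\rm T}Ex\le2\sum_{i<j}x_ix_j(A_{ij}-p)$. The right side is a sum of independent centered terms bounded by $2$, with total variance at most $2nv$. Bernstein's inequality gives
$$
\mathbb P\big(x^{\rm T}Ex\ge\tfrac74n\sqrt v\big)\le\exp\big(-(\tfrac{49}{64}-o(1))n\big).
$$
Since $49/64>\log2$, a union bound over $x$ shows that $\beta\le\frac74\sqrt v$ w.h.p. This proves (C3).

Finally, $\operatorname{Var}N_{ij}\ge pq(1-q)$, so Lemma 3.4 gives (C4). Lemma 3.2 completes the proof. $\blacksquare$

## 4 Numerical Example

The counterexample can be evaluated exactly for $n=10$. Let $\mathcal V_1=\{1,\dots,4\}$ and $\mathcal V_2=\{5,\dots,8\}$, and keep only the links $\{i,i+4\}$ between them. The deleted graph is the cube. The network has $33$ links, of which $12$ are antagonistic, and $\delta=6$.

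Since $(\delta+1)/n=0.7>0.6929\ldots$, the same graph with all links cooperative has only synchronous local minima (Huang, 2026). With the given signs, the state
$$
\theta=\tfrac\pi6\,(1,1,1,1,5,5,5,5,3,3)^{\rm T}
$$
is an equilibrium with Hessian eigenvalues $1,1,1,2,2,2,2,3,6,6$. For $\mu=0.05$, the linearization of (1) has spectral radius $0.95$. All nearby trajectories therefore converge to a state with three different absolute values.

## 5 Conclusions

For the antagonistic Kuramoto model on a fixed undirected graph, the signs become decisive once the phases range over the whole circle. Suitably chosen signs sustain disagreement when each node misses at most three links. For $q$-random signs with $q\ge1/2$, each node may miss $(4+o(1))\sqrt{q(1-q)n}$ links, and in general no more. For Erdős–Rényi graphs, connectivity suffices w.h.p. for every fixed $q\in(0,1)$. The case $\delta=n-3$ with arbitrary signs, expanders of bounded degree, and switching topologies remain open.
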